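# How Many Offspring Does It Take to Overcome Prior Noise? Tight Thresholds for the (1+λ) EA on OneMax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offspring populations of logarithmic size are known to protect evolutionary algorithms against certain types of noise. We determine how far this protection reaches for the standard $(1+\lambda)$ EA on OneMax (mutation rate $1/n$, parent re-evaluated, offspring preferred in ties).

For one-bit noise, we find the logarithm of the expected number of iterations up to constant factors and an additive $O(\ln n)$, for every noise rate $q$ and every $\lambda$. For constant $q<1$, a logarithmic population generates the optimum within an expected $(1+o(1))\frac{e}{1-q}n\ln n$ evaluations. For $q=1$, polynomial time requires $\lambda=\Omega(\sqrt{n/\ln n})$, and the best $\lambda$ needs $\Theta(n^{3/2}\ln n)$ evaluations.

We then treat all noise that flips a uniformly random set of bits whose size has a fixed distribution with finite support. The order of the critical population size depends only on the *smallest* possible number $r$ of flipped bits. It is $\ln n$ for $r=0$, $\sqrt{n/\ln n}$ for $r=1$, and $n^h/\ln^{h-1}n$ with $h=\lfloor r/2\rfloor$ for $r\ge2$. Hence no single polynomial population size copes with all such noise.

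## CCS CONCEPTS

• **Theory of computation → Theory of randomized search heuristics**

## KEYWORDS

Noisy optimization; offspring populations; lower bounds; runtime analysis

## 1 INTRODUCTION

The $(1+1)$ EA optimizes OneMax in polynomial time under one-bit noise only if the noise rate is $O(\ln(n)/n)$ [3]. Dang-Nhu, Dardinier, Doerr, Izacard, and Nogneng [2] announced that a logarithmic offspring population raises the tolerable rate to a constant, about $0.21$. They also argued for guarantees that depend on a few general parameters of the disturbance. This raises three questions. Can the constant $0.21$ be removed? How many offspring are really needed? Which general parameter of the noise decides this?

We answer these questions for the standard $(1+\lambda)$ EA on OneMax and for noise that flips a bounded number of uniformly chosen bits before each evaluation. In the table, $\nu_0<1$ is the probability that no bit is flipped and $r$ is the smallest possible number of flipped bits. In the first three rows, the distribution of this number does not depend on $n$.

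| Noise | The expected number of iterations is polynomial if and only if |
|---|---|
| $r=0$ | $\lambda\ge\dfrac{\ln n-2\ln\ln n}{-\ln(1-\nu_0/e)}-O(1)$ |
| $r=1$ | $\lambda=\Omega(\sqrt{n/\ln n})$ |
| $r\ge2$, with $h=\lfloor r/2\rfloor$ | $\lambda=\Omega(n^h/\ln^{h-1}n)$ |
| One-bit noise, worst rate $q\in[0,1]$ | $\lambda=\Omega(\sqrt n)$ |

The expected size of the disturbance is thus a poor guide. Noise that flips 100 bits in 99% of the evaluations and none otherwise is overcome by $O(\ln n)$ offspring. Noise that always flips two bits requires $\Omega(n)$.

The reason is the following. Close to the optimum, noise almost always makes a search point look worse. If noise is always present, the best offspring typically looks worse than the parent really is. We show that *such an offspring is more likely to be truly worse than truly better*, even though it has beaten all its siblings. Selection reliably helps only once the population contains offspring whose noisy cost is below the true cost of the parent.

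*Organization of the paper:* Section 2 treats one-bit noise, where exact formulas let the rate depend on $n$ and give precise runtimes. Section 3 treats general noise. Each section first compares earlier results with ours and then gives the statements and proofs.

## 2 ONE-BIT NOISE

Under one-bit noise with rate $q$, each evaluation returns with probability $q$ the cost of a random Hamming neighbor.

### 2.1 Previous Work and Our Results

*2.1.1 Previous Works.* Droste [3] settled when the runtime is polynomial for $\lambda=1$. Gießen and Kötzing [4] proved a polynomial bound for every $q\in(0,1]$ if $\lambda\ge\max\{12/q,24\}\,n\ln n$. The improvement to logarithmic $\lambda$ for $q$ up to about $0.21$ is stated in [2] without proof, as noted in [1].

The closest work is by Antipov, Doerr, and Ivanova [1]. For bitwise noise with rate $O(1/n)$, they prove that a sufficiently large logarithmic population preserves the noise-free order of the runtime. They expect analogous results for one-bit noise and leave them open. We borrow their idea of conditioning on the noisy offspring to learn about the true one.

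Sudholt [10] used unmutated copies of the parent to prove robustness on LeadingOnes. Such copies also explain the threshold $\log_{e/(e-1)}n$ of Rowe and Sudholt [9] for the noise-free $(1,\lambda)$ EA, which our threshold for constant $q<1$ resembles.

*2.1.2 Our Results.* Theorem 5 gives an explicit quantity $\Lambda$ such that the expected number of iterations is $e^{\Theta(\Lambda)}$ up to polynomial factors, for all $q$ and $\lambda$. It shows that $q=1$ is not the hardest rate: rates $1-\Theta(n^{-1/2})$ need asymptotically more offspring.

Theorem 7 shows that every $\lambda$ needs
$$\Omega\!\left(\frac{n\ln n}{1-q+n^{-1/2}}\right)$$
evaluations in expectation. We match this bound except when $1-q$ is within a factor $\ln n$ of $n^{-1/2}$, where its tightness remains open. So $0.21$ can be replaced by any constant below one, whereas no $\lambda$ gives $O(n\ln n)$ evaluations when $q\to1$.

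The acceptance rule matters here. With threshold selection, one-bit noise can be handled without a population [8].

### 2.2 Runtime Analysis for One-Bit Noise

*2.2.1 Precise Description of the Model.* This subsection also serves Section 3. The *cost* of a bit string is its number of zeros. Given a distribution $\nu=(\nu_0,\dots,\nu_R)$, each evaluation independently draws $s\sim\nu$, flips $s$ distinct uniformly chosen bits in a copy of its argument, and returns the cost of the copy. One-bit noise is the case $\nu=(1-q,q)$.

**Algorithm 1** (the $(1+\lambda)$ EA). Choose a uniformly random parent in $\{0,1\}^n$ and repeat:

1. Create $\lambda$ independent offspring by flipping each bit with probability $1/n$.
2. Evaluate all offspring and re-evaluate the parent.
3. Choose the *winner* uniformly among the offspring of smallest noisy cost.
4. Replace the parent by the winner if the noisy cost of the winner is at most that of the parent.

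Let $T$ be the number of iterations until the optimum is first generated, so that $(\lambda+1)T$ evaluations are used. Our lower bounds hold a fortiori for the time until the parent is optimal. Let $X_t$ be the cost of the parent after $t<T$ iterations, and let $X_t=0$ for $t\ge T$. This is a Markov chain. We write $k\ge1$ for its current state, $X'$ for the next state, and $x=k/n$.

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They never depend on $k$, on $\lambda$, or on the small constant $\kappa$ used below. In this section they depend on $q$ only when $q$ is declared constant. We write $E[Z;\mathcal E]$ for $E[Z\mathbf 1_{\mathcal E}]$.

For one offspring, let $A\sim\mathrm{Bin}(k,1/n)$ and $B\sim\mathrm{Bin}(n-k,1/n)$ count the zeros and the ones flipped by mutation. Its true cost is $k+J$ with $J=B-A$. We write its noisy cost as $k+L$ and call $L$ its *level*. Put
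$$P_t=\Pr[J=t],\qquad Q_\delta=\Pr[L=\delta],\qquad p(t,\delta)=\Pr[J=t,\ L=\delta].$$

Let $W$ be the level of the winner. Selection sees only levels. Hence, given $W=\delta$, the value $J$ of the winner has distribution $p(\cdot,\delta)/Q_\delta$ and is independent of acceptance. From independence of the offspring and $1-(1-y)^\lambda\ge\frac12\min\{1,\lambda y\}$ we get
$$\tfrac12\min\{1,\lambda Q_\delta\}\Pr[W\ge\delta]\le\Pr[W=\delta]\le\min\{1,\lambda Q_\delta\},\qquad \Pr[W=\delta]\ge\lambda Q_\delta\Pr[W>\delta].\tag{1}$$
We also use the elementary estimates
$$\Pr[A\ge i]\le\binom ki n^{-i}\le\frac{x^i}{i!},\quad P_0\ge\frac14,\quad \frac xe\le P_{-1}\le\min\Big\{x,\frac xe+Cx^2\Big\},\quad \frac{1+x/2}{e}\le\Pr[B=0]\le\frac1e+x.\tag{2}$$
The lower bound on $\Pr[B=0]$ follows from $(1-1/n)^{n-1}\ge e^{-1+1/(2n)}$. For $a,K>0$, comparison with $\int_0^K\ln(1+a/y)\,dy=K\ln(1+a/K)+a\ln(1+K/a)$ gives
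$$\sum_{1\le k\le K}\ln\Big(1+\frac ak\Big)\le a+a\ln\Big(1+\frac Ka\Big),\qquad \sum_{2\le k\le K}\ln\Big(1+\frac ak\Big)\ge a\ln\Big(1+\frac Ka\Big)-2\ln(1+a)-2.\tag{3}$$

The only external result we need is the additive drift theorem [6]. Let $\phi\ge0$ be a function on the states of a finite Markov chain that vanishes on a target set. If the expected one-step decrease of $\phi$ is at least (at most) $\gamma>0$ in all other states, then the expected hitting time of the target is at most (at least) $E[\phi(X_0)]/\gamma$. It yields the following analogue of the classical formula for birth-and-death chains.

**Lemma 1.** *Let $U_k\ge E[(X'-k)^+]$ and $0<D_k\le E[(k-X')^+]$. If $\Delta_1\ge\dots\ge\Delta_{n+1}\ge0$ and $D_k\Delta_k-U_k\Delta_{k+1}\ge\gamma>0$ for all $k\in[1..n]$, then $E[T]\le\sum_{k=1}^n\Delta_k/\gamma$. In particular,*
$$E[T]\le\frac{n^2}{\min_kD_k}\prod_{k=1}^n\max\{1,U_k/D_k\}.$$

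*Proof.* By concavity, $\phi(k)=\Delta_1+\dots+\Delta_k$ decreases in expectation by at least $D_k\Delta_k-U_k\Delta_{k+1}$. For the second claim, take $\Delta_{n+1}=0$ and $\Delta_k=1/D_k+\max\{1,U_k/D_k\}\Delta_{k+1}$. ∎

*2.2.2 The Equilibrium Point.* We now consider one-bit noise and put
$$\varepsilon=1-q,\qquad\rho=1-\varepsilon/e,\qquad\sigma=q\rho^\lambda,\qquad k^*=n\sigma/\lambda.$$
The only possibly nonzero values of $p$ are
$$p(t,t)=\varepsilon P_t,\qquad p(t,t+1)=qP_t\,\frac{n-k-t}{n},\qquad p(t,t-1)=qP_t\,\frac{k+t}{n}.$$
A winner of negative level is always accepted and has $J\le0$. Levels $0$ and $1$ are accepted with probabilities $1-qx$ and $q(1-x)$. Higher levels are rejected. We split the drift accordingly.

- Let $d_k$ and $u_k$ be the probabilities of accepting a winner of level $0$ with $J=-1$ and $J=1$, respectively.
- Let $b_k$ be the probability of accepting a winner of level $1$ with $J\in\{1,2\}$.
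- Let $g_k=E[(k-X')^+]-d_k$ be the remaining expected gain.

Lemma 1 applies with $D_k=d_k+g_k$ and $U_k=u_k+2b_k$. When $q$ is close to one, the moves at level $0$ can dominate all others, so we need them precisely.

**Lemma 2.** *For all $k\in[1..n]$, we have $\displaystyle(1-ex)\frac{d_k}{k}\le\frac{u_k}{k+1}\le\frac{d_k}{k}$.*

*Proof.* Let $\ell=n-k$. For a common factor $f\ge0$, we have $d_k=f(\ell+1)P_{-1}$ and $u_k=f(k+1)P_1$. Put $w_a=\frac1{a+1}\binom ka\binom\ell a n^{-2a-1}(1-\frac1n)^{n-2a-1}$. Then
$$\Pr[A=a+1,B=a]=w_a(k-a),\qquad\Pr[A=a,B=a+1]=w_a(\ell-a).$$
Since $(\ell+1)(k-a)-k(\ell-a)=(a+1)(k-a)-a(\ell-a)$, we obtain
$$(\ell+1)P_{-1}-kP_1=E[A;J=-1]-E[A;J=1]=\sum_{a\ge1}a\Pr[A=a]\big(\Pr[B=a-1]-\Pr[B=a+1]\big).$$
As $\ell\le n-1$, the probabilities $\Pr[B=j]$ are non-increasing in $j$. The sum therefore lies between $0$ and $E[A]=x$. Finally, $x\le eP_{-1}\le ex(\ell+1)P_{-1}$, because $k(\ell+1)\ge n$. ∎

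**Lemma 3.** *The following estimates hold, where the lower bounds in (b) and (c) require $x\le1/2$.*

*(a) $g_k\ge c(\varepsilon+x)\min\{1,\lambda x\}$. If $k\ge2$, also $g_k\ge c\min\{1,\lambda x^2\}$.*

*(b) $c\sigma(\varepsilon+x)e^{-C\lambda x}\le b_k\le C\sigma(\varepsilon+x)e^{-c\lambda x}$.*

*(c) $cqx\min\{\lambda,1/(\varepsilon+x)\}e^{-C\lambda x}\le d_k\le x\min\{\lambda,4/\varepsilon\}$.*

*Proof.* We have $cx\le\varepsilon P_{-1}+qxP_0\le\Pr[L\le-1]\le2x$. By (2), the event $L\le0$ has probability $1/e+\Theta(x)$ given that there is no noise, and probability between $x/4$ and $3x$ given that there is noise. Thus $\Pr[L\ge1]=\rho-\Theta(x)$ and $\Pr[W\ge1]\le\rho^\lambda e^{-c\lambda x}$. For $x\le1/2$ we also have $P_1,P_2,Q_1\ge c$. In this case $\Pr[L\ge1]\ge c$, and so
$$\Pr[W\ge1]\ge\rho^\lambda e^{-C\lambda x},\qquad\Pr[W\ge0]\ge e^{-C\lambda x}.$$

(a) A winner of level at most $-2$ is an improvement. One of level $-1$ is an improvement with probability at least $p(-1,-1)/Q_{-1}\ge\varepsilon/(2e)$. Hence $g_k\ge c\varepsilon\min\{1,\lambda x\}$.

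For $k\ge2$, we have $\Pr[L\le-2]\ge p(-2,-2)+p(-1,-2)\ge cx^2$, so $g_k\ge c\min\{1,\lambda x^2\}\ge cx\min\{1,\lambda x\}$. For $k=1$, with probability at least $cqx\min\{1,\lambda x\}$ the optimum is generated while the parent has noisy cost $0$. This event does not contribute to $d_1$. The claim follows since $\varepsilon+qx\ge(\varepsilon+x)/2$.

(b) We have $b_k=q(1-x)\Pr[W=1]\,(p(1,1)+p(2,1))/Q_1$. For $x\le1/2$, (1) gives $\Pr[W=1]=\Theta(\Pr[W\ge1])$, and $p(1,1)+p(2,1)=\Theta(\varepsilon+x)$. For $x>1/2$, use $b_k\le q\Pr[W\ge1]$.

(c) We have $d_k=(1-qx)\Pr[W=0]\,p(-1,0)/Q_0$ and $\varepsilon/4\le Q_0\le\varepsilon+3x$. Moreover $p(-1,0)\le x$, and $p(-1,0)\ge cqx$ for $x\le1/2$. Now apply (1). ∎

Since $\min\{1,y\}e^{cy}=\Omega(y)$, parts (a) and (b) give a constant $C_1\ge1$ with
$$4b_k\le C_1\frac{k^*}{k}\,g_k\quad\text{for all }k.\tag{4}$$
So, up to a constant factor, $k^*$ plays the role of the equilibrium point of [2].

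*2.2.3 A Potential for Lower Bounds.* By Lemma 2, the moves at level $0$ are almost fair with respect to the potential $\sum_{j\le k}1/j$. We perturb this potential. Let $\beta_2,\dots,\beta_n\ge0$, and let $\psi_j>0$ satisfy $\psi_j=(1+\beta_j)\psi_{j+1}$. Put
$$\phi(k)=\sum_{j=2}^k\frac{\psi_j}{j},\qquad z_k=\max_{2\le j\le k}\frac{j(1+\beta_j)}n.$$
The function $\phi$ vanishes on $\{0,1\}$, which is reached by time $T$.

**Lemma 4.** *If $k\ge2$ and $z_k\le3$, then*
$$E[\phi(k)-\phi(X')]\le\frac{\psi_{k+1}}k\Big(\beta_kd_k+(1+\beta_k)\lambda x\Big(\frac\varepsilon e+Cz_k\Big)-\frac{b_k}2\Big).$$

*Proof.* With $\Delta_j=\psi_j/j$, the left side is at most
$$\sum_{i=1}^{k-1}\Pr[X'\le k-i]\,\Delta_{k-i+1}-\Pr[X'>k]\,\Delta_{k+1}.$$
The event $X'\le k-i$ requires an offspring with $A\ge i$, so it has probability at most $\lambda\binom kin^{-i}$. For $i\ge2$, using $k/(k-i+1)\le i$, we get
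$$\binom kin^{-i}\Delta_{k-i+1}=\Delta_k\,\frac{k}{k-i+1}\,\frac{x}{i!}\prod_{j=k-i+1}^{k-1}\frac{j(1+\beta_j)}n\le\Delta_k\,\frac{xz_k^{i-1}}{(i-1)!}.$$
These terms contribute at most $C\lambda xz_k\Delta_k$. For $i=1$, we have
$$\Pr[X'\le k-1]\le d_k+\lambda p(-1,-1)+\lambda p(-1,-2)+\lambda x^2\le d_k+\lambda x(\varepsilon/e+Cx).$$
The optimum is generated with probability at most $\lambda x^2$, so $\Pr[X'>k]\ge u_k+b_k-\lambda x^2$. Lemma 2 and $d_k\le\lambda x$ give
$$\Pr[X'>k]\,\Delta_{k+1}\ge\frac{\psi_{k+1}}k\big(d_k+b_k/2-C\lambda x^2\big).$$
Combine these bounds using $x\le z_k$ and $\Delta_k=(1+\beta_k)\psi_{k+1}/k$. ∎

*2.2.4 Upper and Lower Bounds on the Expected Hitting Time.* Below $k^*$, what counts is the share of harmful moves among all moves. For $q=1$ this share is of order $1/\lambda$ on about $n/\lambda$ states, which suggests the exponent $n/\lambda^2$. The general result is as follows.

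**Theorem 5.** *Let $\theta=\min\{1,\varepsilon+\lambda\varepsilon^2\}$ and*
$$\Lambda=k^*\theta\ln\frac e\theta+\frac{(k^*)^2}{n},\qquad\text{where }k^*=\frac{nq}\lambda\Big(1-\frac{1-q}e\Big)^\lambda$$
*and the first term is $0$ if $\theta=0$. There are absolute constants $c,C>0$ such that, for all $q\in[0,1]$ and $\lambda\ge1$,*
$$n^{-C}e^{c\Lambda}\le E[T]\le n^Ce^{C\Lambda}.$$

*Proof.* Put $v=\varepsilon+1/(1+\lambda\varepsilon)$ and $\alpha_k=\frac{k^*}k\cdot\frac{\varepsilon+x}v$. Then $1/\lambda\le v\le2$ and $\theta/2\le\varepsilon/v\le\theta$. For $k\le C_1k^*$ we have $\lambda x\le C_1$, and hence $x/2\le x/v\le x+C_1\theta$. Therefore
$$\alpha_k=\frac{\sigma(\varepsilon+x)}{\lambda xv}=\Theta\Big(\frac{k^*\theta}k+\frac{k^*}n\Big)\quad\text{for }k\le C_1k^*.\tag{5}$$

*Upper bound.* Let $M_k=\max\{1,(d_k+2b_k)/(d_k+g_k)\}$. Lemma 2 gives $U_k/D_k\le\frac{k+1}kM_k$. By (4), $M_k=1$ for $k>C_1k^*$.

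For $k\le C_1k^*$ we have $D_k\ge c\lambda xv$. If $x>1/2$ or $q<1/2$, this follows from Lemma 3(a). Otherwise it follows from $g_k\ge c\lambda x\varepsilon$ and $d_k\ge c\lambda x/(1+\lambda\varepsilon)$. By Lemma 3(b), then, $M_k\le1+C\alpha_k$. Now (3) and (5) yield
$$\prod_kM_k=e^{O(\Lambda)}.\tag{6}$$
Since $D_k\ge c/n^2$ for all $k$, Lemma 1 gives the upper bound.

*Lower bound.* If $\lambda>n$, then $\Lambda\le2$ and $E[T]\ge1/2$ suffices. So let $\lambda\le n$, and let $\kappa\le1/2$ be a small constant. Put $\beta_k=\kappa\alpha_k$ for $k\le\kappa k^*$, put $\beta_k=0$ otherwise, and let $\psi_{n+1}=1$. As $k^*\le n/\lambda\le nv$, we have $z_k\le2x+\varepsilon\le3$.

Let $2\le k\le\kappa k^*$. Then $x\le1/2$, $\lambda x\le\kappa\sigma$, and $x\le v$. By Lemma 3(c), $d_k+\lambda x(\varepsilon/e+Cz_k)\le C\lambda xv$. The positive terms in the bracket of Lemma 4 thus sum to at most
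$$C\beta_k\lambda xv+C\lambda x(\varepsilon+x)\le C\kappa\sigma(\varepsilon+x).$$
Since $b_k\ge c\sigma(\varepsilon+x)$, the bracket is non-positive for small $\kappa$.

For all other $k\ge2$, Lemma 4 bounds the expected decrease by $C\lambda/n\le C$. Additive drift gives $E[T]\ge c\psi_2$. By (3) and (5),
$$\ln\psi_2=\sum_{2\le k\le\kappa k^*}\ln(1+\kappa\alpha_k)\ge c\Lambda-C\ln n.\qquad∎$$

*2.2.5 Exact Conditions for a Polynomial Expected Hitting Time.* By Theorem 5, $E[T]$ is polynomial exactly when $\Lambda=O(\ln n)$.

**Corollary 6.**

*(i) For constant $q\in(0,1)$, $E[T]$ is polynomial if and only if $\lambda\ge(\ln n-2\ln\ln n)/\ln(1/\rho)-O(1)$.*

*(ii) For $q=1$, $E[T]$ is polynomial if and only if $\lambda=\Omega(\sqrt{n/\ln n})$.*

*(iii) The maximum of $E[T]$ over $q\in[0,1]$ is polynomial if and only if $\lambda=\Omega(\sqrt n)$.*

*Proof.* In (i) we have $\Lambda=\Theta(n\rho^\lambda/\lambda)$, and in (ii) we have $\Lambda=n/\lambda^2$. For (iii) it suffices to show $\max_q\Lambda=\Theta(n\ln(2\lambda)/\lambda^2)$. This order is attained at $\varepsilon=1/(2\lambda)$. Conversely, with $y=\lambda\varepsilon$, we have $k^*\le ne^{-y/e}/\lambda$ and $\theta\ln(e/\theta)\le(1+y)^2\ln(e\lambda)/\lambda$. ∎

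*2.2.6 Tight Bounds on the Number of Evaluations.* We now ask how fast the algorithm is when $\lambda$ is chosen well.

**Theorem 7.** *Let $F=(\lambda+1)E[T]$.*

*(i) For all $q$ and $\lambda$, we have $F\ge c\,n\ln n/(\varepsilon+n^{-1/2})$.*

*(ii) This order is attained by $\lambda=\lceil e\ln(n)/\varepsilon\rceil$ if $\varepsilon\ge n^{-1/2}\ln n$, and by $\lambda=\lceil\sqrt n\,\rceil$ if $\varepsilon\le n^{-1/2}/\ln n$.*

*(iii) If $q<1$ is constant, then $F\ge(1-o(1))\frac e{1-q}n\ln n$ for all $\lambda$. If also $\ln n/\ln(1/\rho)\le\lambda=O(\ln n)$, then $F=(1+o(1))\frac e{1-q}n\ln n$.*

*Proof. Lower bounds.* Apply Lemma 4 with $\beta_j=\beta\in[\ln(n)/n,\,n^{-1/2}]$ and $\psi_j=(1+\beta)^{-j}$. Then $z_k\le2x$, and $x\psi_{k+1}\le1/(n\beta)$ by Bernoulli's inequality. The expected decrease is therefore at most $\frac\lambda n(\varepsilon/e+C\beta+C/(n\beta))$.

With probability $1-o(1)$ we have $X_0\ge1/\beta$, and then $\phi(X_0)\ge\sum_{2\le j\le1/\beta}(1-\beta j)/j\ge\ln(1/\beta)-2$. Hence
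$$F\ge(1-o(1))\frac{n\ln(1/\beta)}{\varepsilon/e+C\beta+C/(n\beta)}.$$
Take $\beta=n^{-1/2}$ for (i) and $\beta=\ln(n)/n$ for (iii).

*Upper bounds in (ii).* If $4b_k\le g_k$ and $\Delta_k\ge\Delta_{k+1}\ge0$, Lemma 2 gives
$$D_k\Delta_k-U_k\Delta_{k+1}\ge\frac{g_k\Delta_k}2+\frac{d_k}k\big(k\Delta_k-(k+1)\Delta_{k+1}\big),\qquad\text{where }\frac{d_k}k\le\frac\lambda n.\tag{7}$$

In the first case, $k^*\le1/\lambda=o(1)$, so (4) gives $4b_k\le g_k$ for all $k$. Take
$$\Delta_k=\frac1{\lambda\varepsilon x}+1+\frac1{\varepsilon+\lambda x^2}.$$
Lemma 3(a), applied separately for $\lambda x\le1$ and $\lambda x>1$, shows $g_k\Delta_k\ge c$. The second term on the right of (7) is at least $-2\lambda/(n\varepsilon)=-o(1)$. Lemma 1 gives $E[T]=O(n\ln(n)/(\lambda\varepsilon)+n+n/\sqrt{\lambda\varepsilon})=O(n)$, as required.

In the second case, $k^*\le\sqrt n$ and $\Lambda=O(1)$. Let $K=\lceil C_1\sqrt n\,\rceil$. For $k>K$, take $\Delta_k=1+1/(\lambda x^2)$. By (4) and Lemma 3(a), the right side of (7) is at least $c-\lambda/n$. Both $\sum_{k>K}\Delta_k$ and $(K+1)\Delta_{K+1}$ are $O(n)$. For $k\le K$, define
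$$k\Delta_k=k/D_k+M_k(k+1)\Delta_{k+1}.$$
Then $\Delta_k\ge\Delta_{k+1}$ and $D_k\Delta_k-U_k\Delta_{k+1}\ge1$. Lemma 3(c) gives $k/D_k=O(n/\lambda)$, so (6) yields $k\Delta_k=O(Kn/\lambda+n)=O(n)$. Thus $E[T]=O(n\ln n)$.

*Upper bound in (iii).* Again $k^*=o(1)$, so $b_k=o(g_k)$ uniformly in $k$. Also $u_k-d_k\le d_k/k\le4/(\varepsilon n)=o(g_k)$. Let $\bar g_k=\min_{j\ge k}g_j$. Lemma 1 with $\Delta_k=1/\bar g_k$ and $\Delta_{n+1}=0$ gives $E[T]\le(1+o(1))\sum_k1/\bar g_k$. We use three estimates.

- For all $k$, Lemma 3(a) gives $\bar g_k\ge c\min\{1,\lambda x\}$.
- By (1), $g_k\ge\lambda p(-1,-1)\Pr[W\ge0]\ge(1-2\lambda x)\lambda\varepsilon x/e$. Using this for states up to $n/\lambda^2$ and the first estimate above them, we get $\bar g_k\ge(1-o(1))\lambda\varepsilon x/e$ for $x\le\lambda^{-3}$.
- Fix a positive integer $\omega$. For $x\ge1/\omega$, we have $\Pr[L<-\omega]\ge\Pr[A=\omega+2,B=0]=\Omega(1)$. So $W<-\omega$ with probability $1-o(1)$, and $\bar g_k\ge\omega/2$.

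Together they give
$$E[T]\le(1+o(1))\frac{en\ln n}{\lambda\varepsilon}+\frac{Cn\ln\lambda}\lambda+\frac{Cn}\omega,$$
with $C$ independent of $\omega$. Since $\lambda=\Theta(\ln n)$ and $\omega$ is arbitrary, the claim follows. ∎

## 3 GENERAL PRIOR NOISE

From now on, $\nu$ is a fixed distribution with $\nu_0<1$. Let $r$ and $R$ be the smallest and the largest element of its support, and let $h=\lfloor r/2\rfloor$. Constants may depend on $\nu$.

### 3.1 Previous Work and Our Results

*3.1.1 Previous Work.* The bitwise noise of [1] may flip any constant number of bits in expectation, but it flips none with constant probability. Qian, Bian, Yu, Tang, and Yao [7] prove lower bounds on population sizes, including an example in which populations do not help. Their noise models are built for this purpose and alter the fitness values directly. We know of no earlier super-logarithmic lower bound on $\lambda$ for OneMax under noise that flips uniformly chosen bits.

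*3.1.2 Our Results.* Theorem 10 gives bounds like those of Theorem 5 for every fixed $\nu$. The dependence on $r$ has a simple explanation. An offspring looks at least as good as the true parent only if mutation and noise together flip about $r/2$ zeros, which has probability roughly $x^{r/2}$. Once this is rare among $\lambda$ offspring, selection among the remaining ones pushes the parent away from the optimum.

### 3.2 Runtime Analysis for General Prior Noise

*3.2.1 What the Level Reveals About an Offspring.* We call $k$ *regular* if $k_0\le k\le n/2$, where $k_0$ is a sufficiently large constant. A binomial coefficient $\binom si$ is zero unless $i$ is an integer in $[0..s]$. Note that $|J-L|\le R$.

**Lemma 8.** *For regular $k$ and $|t|\le2R$,*
$$p(t,\delta)=\big(1+O(1/k)\big)\,S_{|t|}\sum_s\nu_s\binom{s}{(s+t-\delta)/2}x^{(s+|t|-\delta)/2}(1-x)^{(s+|t|+\delta)/2},$$
*where $S_j=\frac1e\sum_{a\ge0}\frac{(x(1-x))^a}{a!\,(a+j)!}=\Theta(1)$.*

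*Proof.* For $m\in\{k,n-k\}$ and uniformly in $a\ge0$,
$$\Pr[\mathrm{Bin}(m,1/n)=a]=e^{-m/n}\frac{(m/n)^a}{a!}\Big(1+O\Big(\frac{(a+1)^2}k\Big)\Big).$$
For $a\le m$, this follows from $1-a^2/m\le\prod_{j<a}(1-j/m)\le1$ and $(1-1/n)^{m-a}=e^{-m/n}(1+O((a+1)/n))$. For $a>m$ it is trivial. Multiplying and summing gives, for $0\le j\le2R$,
$$P_j=(1+O(1/k))\,S_j(1-x)^j,\qquad P_{-j}=(1+O(1/k))\,S_jx^j.$$
Given $J=t$ and $s$, the noise flips exactly $i$ zeros with probability
$$\binom{k+t}i\binom{n-k-t}{s-i}\Big/\binom ns=(1+O(1/k))\binom six^i(1-x)^{s-i},$$
and then $L=t+s-2i$. Sum over $s$. ∎

Part (a) of the next lemma is the observation from the introduction.

**Lemma 9.** *Let $k$ be regular and $m_\delta=\lceil(r-\delta)/2\rceil$.*

*(a) Let $|\delta|\le R$ and $t\ge1$. If $\delta>0$, then $p(-t,\delta)\le(1-c)p(t,\delta)$. If $\delta<0$, then $p(t,\delta)\le(1-c)p(-t,\delta)$. Finally, $p(t,0)=(1+O(1/k))p(-t,0)$.*

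*(b) Let $-1\le\delta\le r$. Then $Q_\delta$ and $\Pr[L\le\delta]$ are $\Theta(x^{m_\delta})$. If $r-\delta$ is odd, then $\Pr[J<0\mid L=\delta]\ge c$. If $r-\delta$ is even, then $\Pr[J\ne0\mid L=\delta]\le Cx$, and for $\delta<r$ also $\Pr[J<0\mid L=\delta]\ge cx$.*

*(c) $E[e^A;\,J<0,\,L<0]\le Cx^{\lceil r/2\rceil+1}$.*

*(d) If $r\le1$, then $\Pr[J<0\mid L=\delta]\ge cx^r$ for all possible levels $\delta<0$.*

*Proof.* (a) The sums in Lemma 8 for $t$ and $-t$ differ only in their binomial coefficients. The lower indices have distance $|t-\delta|/2$ and $|t+\delta|/2$ from $s/2$, respectively. Unless both coefficients vanish, the one with the smaller distance is strictly larger. There are finitely many triples $(s,t,\delta)$, and $k_0$ is large.

For the other parts, let $I$ be the number of zeros of the offspring that the noise flips. Then $L=B-A+s-2I$, so
$$L\ge r-A-2I\quad\text{and}\quad L\ge-A-I.\tag{8}$$
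We have $\Pr[I\ge i\mid A,B]\le(Rx(1+B))^i$. Moreover $B$ is independent of $A$ and has bounded moments. Hence, for each fixed integer $m\ge0$,
$$E[e^A;\,A+I\ge m]\le C\sum_{a\ge0}\frac{e^ax^a}{a!}\,x^{\max\{0,m-a\}}\le Cx^m.\tag{9}$$

(b) By (8), $L\le\delta$ implies $A+I\ge m_\delta$, so (9) gives $\Pr[L\le\delta]\le Cx^{m_\delta}$. For the lower bounds, use the term $s=r$ in Lemma 8. If $r-\delta$ is odd, it gives $p(-1,\delta)\ge cx^{m_\delta}$. If $r-\delta$ is even, it gives $p(0,\delta)\ge cx^{m_\delta}$ and, for $\delta<r$, also $p(-2,\delta)\ge cx^{m_\delta+1}$. In the even case, every nonzero term with $t\ne0$ contains $x$ to an integer power larger than $m_\delta$.

(c) Here $A\ge1$, so (8) gives $2(A+I)\ge r+2$. Apply (9).

(d) The case $\delta=-1$ is part of (b), and $\delta<-R$ forces $J<0$. For the remaining $\delta$, (8) and (9) give $Q_\delta\le Cx^{|\delta|}$, while Lemma 8 gives $p(\delta+r,\delta)\ge cx^{|\delta|}$. ∎

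*3.2.2 Upper and Lower Bounds on the Expected Hitting Time.* We can now state the general result.

**Theorem 10.** *Let $\nu$ be a fixed distribution with finite support and $\nu_0<1$. Put $\rho=1-\nu_0/e$ and*
$$\Lambda=\begin{cases}n\rho^\lambda/\lambda&\text{if }r=0,\\ n/\lambda^2&\text{if }r=1,\\ n\,(\ln(2\lambda)/\lambda)^{1/h}&\text{if }r\ge2.\end{cases}$$
*There are constants $c,C>0$, depending only on $\nu$, such that $n^{-C}e^{c\Lambda}\le E[T]\le n^Ce^{C\Lambda}$ for all $\lambda\ge1$.*

Let $Y$ be the change of the parent's cost in one iteration. Then $Y\le2R$ and $X'\le k+Y$, with $X'=k+Y$ unless the optimum is generated. For regular $k$, the parent has noisy cost $k+R$ with probability at least $c$. Thus each level $\delta\le R$ is accepted with probability at least $c$, and higher levels are rejected. Put
$$\mu_\delta=\Pr[W=\delta,\ Y\ne0],\qquad\mu^+=\sum_{\delta>0}\mu_\delta,\qquad\mu^-=\sum_{\delta<0}\mu_\delta.$$

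*Proof of the lower bound.* We may assume $\Lambda\ge\ln n$, which implies $\lambda\le n^C$. We use an exponential potential in the manner of Hajek [5]. It suffices to find $\eta\in(0,1]$ and $K\le n/2$ with $\eta K=\Omega(\Lambda)$ and
$$E[e^{-\eta Y}]\le1\quad\text{for all }K/2<k\le K.\tag{10}$$

Indeed, let $\phi(k)=\max\{0,1-e^{-\eta(k-K/2)}\}$. For $k>K/2$,
$$E[\phi(k)-\phi(X')]\le e^{-\eta(k-K/2)}\big(E[e^{-\eta Y}]-1\big)+\lambda n^{-K/2},$$
where the last term accounts for generating the optimum. We always have $E[e^{-\eta Y}]-1\le\lambda E[e^A]\le C\lambda$. Together with (10), this bounds the expected decrease by $C\lambda e^{-\eta K/2}$. Since $X_0\ge n/2$ with probability at least $1/2$, additive drift gives $E[T]\ge c\,e^{\eta K/2}/\lambda$.

To verify (10), let $k$ be regular and let $\eta\le\eta_0$ for a small constant $\eta_0$. At the levels $0,\dots,R$, pair $J=t$ with $J=-t$, expand $e^{\mp\eta t}=1\mp\eta t+O(\eta^2)$, and use Lemma 9(a). The positive levels then contribute at most $-c\eta\mu^+$ to $E[e^{-\eta Y}]-1$. Level $0$ contributes at most $C\eta(\eta+1/k)\mu_0$, where $\mu_0\le C\lambda x^{h+1}$ by Lemma 9(b). For the negative levels, use $e^{\eta A}-1\le\eta e^A$, sum over all offspring, and apply Lemma 9(c). Altogether,
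$$\frac{E[e^{-\eta Y}]-1}\eta\le-c\mu^++C\Big(\eta+\frac1k\Big)\lambda x^{h+1}+C\lambda x^{\lceil r/2\rceil+1}.\tag{11}$$
Let $\kappa$ be a small constant. In each case below, $K\to\infty$ and $x\le\kappa$, so the states in (10) are regular.

*Case $r=0$.* Take $K=\kappa\Lambda$ and $\eta=\eta_0$, so that $\lambda x\le\kappa\rho^\lambda$. The event $L\le0$ requires $A+I\ge1$ or $s=A=B=0$. By (9), it has probability at most $\nu_0/e+Cx$. Hence $\Pr[W\ge1]\ge\rho^\lambda/2$. As $p(1,1)\ge c$ and $R\ge1$, (1) gives $\mu^+\ge c\rho^\lambda$. The positive terms in (11) are at most $C\kappa\rho^\lambda$.

*Case $r=1$.* Take $K=\kappa n/\lambda$ and $\eta=\kappa/\lambda$, so that $\lambda x\le\kappa$. By Lemma 9(b) and (1), $\Pr[W=1]\ge c$. As $p(2,1)\ge cx$, we get $\mu^+\ge cx$. The positive terms in (11) are at most $C(\kappa+\lambda/k)x$, and $\lambda/k\le2/(\kappa\Lambda)=o(1)$.

*Case $r\ge2$.* Take $K=\kappa\Lambda$ and $\eta=\eta_0$, and put $y=\lambda x^h\le\kappa\ln(2\lambda)$. Consider the level $\delta=r-2h+1\in[1..r-1]$. Here $r-\delta$ is odd and $m_\delta=m_{\delta-1}=h$. Lemma 9(b) and (1) give
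$$\mu^+\ge c\Pr[W=\delta]\ge c\min\{1,y\}(1-Cx^h)^\lambda\ge cye^{-Cy}.$$
The positive terms in (11) are at most $Cxy$. If $C\kappa\le1/(2h)$, then, uniformly in $\lambda$,
$$xe^{Cy}\le\kappa\,(\ln(2\lambda)/\lambda)^{1/h}(2\lambda)^{C\kappa}=O(\kappa).$$

In all three cases, the right side of (11) is negative for small $\kappa$. This proves (10). ∎

*Proof of the upper bound.* We use the product bound of Lemma 1. For $k<k_0$, generating the optimum directly allows us to take $D_k=n^{-k_0}/e$ and $U_k=2R$. These states contribute a polynomial factor.

For $k\ge k_0$, take $U_k=E[Y^+]$ and $D_k=E[(-Y)^+]$. A winner of level below $-R$ is an improvement and is accepted. Hence
$$\min\{D_k,\mu^-\}\ge\Pr[L<-R]\ge\Pr[A=2R+1,\ B=0]\ge cx^{2R+1}.\tag{12}$$
In particular, $\min_kD_k\ge n^{-C}$. For $k>n/2$, it follows that $D_k\ge c$ and $U_k\le2Re^{-c\lambda}$. These states contribute the factor $1$ if $\lambda$ exceeds a suitable constant, and $e^{O(n)}=e^{O(\Lambda)}$ otherwise.

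Now let $k$ be regular. Lemma 9(a) gives $U_k-D_k\le C\mu^++C\mu_0/k-c\mu^-$ and $D_k\ge c(\mu_0+\mu^-)$. Therefore
$$\frac{U_k}{D_k}\le1+\frac Ck+\xi_k,\qquad\text{where }\xi_k=\frac{\max\{0,\,C\mu^+-c\mu^-\}}{D_k}.$$
It remains to show $\sum_k\ln(1+\xi_k)=O(\Lambda)$.

*Case $r=0$.* By (2), $\Pr[L\le0]\ge\nu_0(1+x/2)/e$, so $\mu^+\le\rho^\lambda e^{-c\lambda x}$. By Lemma 9(b,d), $\mu^-\ge c\min\{1,\lambda x\}$. Thus $\mu^+\le C(\Lambda/k)\mu^-$. This gives $\xi_k\le C\Lambda/k$, and $\xi_k=0$ for $k>C\Lambda$. Apply (3).

*Two estimates for $r\ge1$.* For $0\le m\le h$, Lemma 9(b) and the last inequality in (1) give
$$D_k\ge c\Pr[W=r-2m-1]\ge c\lambda x^{m+1}\Pr[W\ge r-2m].\tag{13}$$
Since $\mu_{r-2m}\le Cx\Pr[W=r-2m]$, the first consequence is
$$\mu_{r-2m}/D_k\le C/(\lambda x^m).\tag{14}$$
Next, $Q_r\ge c$ implies $\Pr[W>r]\le e^{-c\lambda}\Pr[W\ge r]$. By (13) with $m=0$, the levels above $r$ add at most $Cne^{-c\lambda}/k$ to $\xi_k$. By (3), they add $O(n\lambda e^{-c\lambda})=O(\Lambda)$ to the sum of logarithms. We may therefore drop them from $\mu^+$.

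*Case $r=1$.* Only level $1$ remains, and (14) gives $\xi_k\le C/\lambda$. By Lemma 9(b,d), $\mu_1\le Cxe^{-c\lambda x}$ and $\mu^-\ge cx\min\{1,\lambda x\}$. So $\xi_k=0$ for $k>Cn/\lambda$, and the sum is $O(n/\lambda^2)$.

*Case $r\ge2$.* Lemma 9(b) gives $\mu_\delta\le CD_k$ for $1\le\delta<r$, and (14) gives the same for $\delta=r$. Thus $\xi_k\le C$. Let $K=C_2\Lambda$ for a large constant $C_2$. The states $k\le K$ contribute $O(\Lambda)$.

For $k>K$, we have $\lambda x^h\ge C_2\ln(2\lambda)$ and in particular $x\ge1/\lambda$. By Lemma 9(b) and (12),
$$\Pr[W>r-2h]\le e^{-c\lambda x^h}\le(2\lambda)^{-cC_2},\qquad\mu^-\ge c\lambda^{-2R-1}.$$
For large $C_2$, the term $c\mu^-$ in $\xi_k$ therefore outweighs all levels above $r-2h$. If $r$ is even, this means $\xi_k=0$.

If $r$ is odd, only the level $r-2h=1$ remains, and (14) gives $\xi_k\le Cn^h/(\lambda k^h)$. Summing over $K<k\le n$ gives $O(n\ln(2\lambda)/\lambda)$ for $h=1$ and $O(n^hK^{1-h}/\lambda)$ for $h\ge2$. Both are $O(\Lambda)$. ∎

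*3.2.3 Exact Conditions for a Polynomial Expected Hitting Time.* Solving $\Lambda=O(\ln n)$ for $\lambda$ gives the classification from the introduction.

**Corollary 11.** *Let $\nu$ be a fixed distribution with finite support and $\nu_0<1$. Then $E[T]$ is polynomial if and only if*
$$\begin{cases}\lambda\ge(\ln n-2\ln\ln n)/\ln(1/\rho)-O(1)&\text{for }r=0,\\ \lambda=\Omega(\sqrt{n/\ln n})&\text{for }r=1,\\ \lambda=\Omega(n^h/\ln^{h-1}n)&\text{for }r\ge2.\end{cases}$$

For example, let $j\ge1$ be a fixed integer and let the noise always flip exactly $4j$ bits. By Theorem 10, every population size $\lambda\le n^j$ then needs $e^{\Omega(\sqrt n)}$ iterations in expectation. Noise that flips either $0$ or $8j$ bits with equal probability has the same mean, and a logarithmic population overcomes it in polynomial time. So the logarithmic population size of [2] cannot be guaranteed in terms of the expected number of flipped bits alone. Among the distributions considered here, it suffices exactly when an evaluation has a positive probability of being free of noise.
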